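\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{Efficiently Learning Drifting Halfspaces with Massart Noise\\ without a Margin}
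\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tracking a halfspace in $d$ dimensions when the distribution of the examples moves by at most $\Delta$ in total variation per round and the labels carry Massart noise of rate at most $\eta$. Ma, Cao, Diakonikolas and Diakonikolas recently gave a polynomial-time learner with error $\eta+\tilde O(\Delta^{1/3}/\gamma)$ for distributions with margin $\gamma$. We show that the margin is not needed: a polynomial-time learner achieves error $\eta+\tilde O(d^{2/3}\Delta^{1/3})$ for arbitrary halfspaces under arbitrary distributions. The bound does not depend, even logarithmically, on the margin or on the bit length of the examples. More generally, the learner has error $\eta+\tilde O((\eta K\Delta)^{1/3}+(K\Delta)^{1/2})$, where $K=\min\{d,\gamma^{-1}\}\cdot\min\{d,\gamma^{-2}\}$. Up to logarithmic factors this is never worse than the earlier bound, and it is better whenever $d\ll\gamma^{-2}$. The learner does not need to know the noise rate, the margin or the drift rate, and it only requires the drift to be small on average.
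\end{abstract}

\section{Introduction}

A classifier is trained on the past and used on the future. When the source of the data changes over time, old examples reduce the variance of the learner but also mislead it. If the labels are noisy as well, the learner must look further back to average out the noise, and so it is exposed to more of the change. The following model, which goes back to \cite{Bar92,HL94}, isolates this conflict.

\begin{definition}[Learning with Drift]
Let $D^{(1)},D^{(2)},\dots$ be a fixed, unknown sequence of distributions over labeled examples $(x,y)$, where $x$ is a $d$-dimensional vector and $y\in\{\pm1\}$. One example is drawn from each $D^{(t)}$, independently. In round $T$ the learner knows the first $T-1$ examples and outputs a hypothesis $\hat h$, whose error is $\err^{(T)}(\hat h):=\Pr_{D^{(T)}}[\hat h(x)\ne y]$. We write $\Delta_t:=\dtv(D^{(t)},D^{(t+1)})$. The sequence has \emph{drift rate} $\Delta\in(0,1)$ if $\Delta_t\le\Delta$ for all $t$.
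\end{definition}

Our targets are halfspaces $h_w(x)=\sign(w\cdot x)$, with $\sign(0)=1$, and our labels are subject to Massart noise \cite{MN06}.

\begin{definition}[Massart Distribution]
Let $\eta\in[0,1/2)$ and $\gamma\in[0,1]$. A distribution is \emph{$(\eta,\gamma)$-Massart with target $w$}, where $\norm{w}_2=1$, if $\Pr[y\ne h_w(x)\mid x]\le\eta$ almost surely and, in case $\gamma>0$, also $\norm{x}_2\le1$ and $|w\cdot x|\ge\gamma$ almost surely.
\end{definition}

Thus $\gamma=0$ places no restriction on the marginal of $x$. The target, the marginal and the noise may all change from round to round. As is usual when there is no margin, we take the points to have rational coordinates, and we call an algorithm \emph{efficient} if its running time is polynomial in the bit length of its input. We assume no bound on that bit length.

Ma, Cao, Diakonikolas and Diakonikolas \cite{MCDD26} gave the first efficient learner that tolerates both drift and label noise. For $\gamma>0$ its error is $\eta+\tilde O(\Delta^{1/3}/\gamma)$. They also gave low-degree evidence that efficient learners cannot improve the exponent of $\Delta$. Their upper bound, however, is vacuous unless $\Delta<\gamma^3$, and the margin can be as small as $d^{-\Omega(d)}$ even on the Boolean cube \cite{Has94}. Neither difficulty requires a margin on its own: general halfspaces can be learned efficiently under drift without noise \cite{HL94}, and under Massart noise without drift \cite{DGT19,DKT21}. We show that no margin is required when both are present, and that the exponent $1/3$ survives.

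\subsection{Our Results}

Our bounds depend on the dimension and the margin through the single parameter
\[
K:=\min\{d,\gamma^{-1}\}\cdot\min\{d,\gamma^{-2}\}\le\min\{d^2,\gamma^{-3}\},
\]
where $1/0=\infty$. Without a margin, $K=d^2$.

\begin{theorem}[Main Result]\label{thm:main}
Suppose that every $D^{(t)}$ is $(\eta,\gamma)$-Massart, where $\gamma\ge0$, and that the drift rate is $\Delta$. Let $N^*:=\lceil\max\{(\eta K)^{1/3}\Delta^{-2/3},(K/\Delta)^{1/2}\}\rceil$. There is an efficient algorithm that reads at most the last $\lceil1/\Delta\rceil$ examples and, in any round $T>N^*$, outputs an efficiently evaluable hypothesis $\hat h$ such that with probability at least $1-\delta$,
\[
\err^{(T)}(\hat h)\le\eta+\tilde O\big((\eta K\Delta)^{1/3}+(K\Delta)^{1/2}\big).
\]
In particular, $\err^{(T)}(\hat h)\le\eta+\tilde O(d^{2/3}\Delta^{1/3})$ with no margin assumption. Here $\tilde O$ hides only a fixed power of $\log(2/(\Delta\delta))$.
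\end{theorem}

The table compares the error in excess of $\eta$, omitting logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Margin & \cite[Theorem 1.1]{MCDD26} & Theorem~\ref{thm:main}\\
\hline
$\gamma=0$ & no guarantee & $d^{2/3}\Delta^{1/3}$\\
$0<\gamma\le1/d$ & $\Delta^{1/3}/\gamma$ & $d^{2/3}\Delta^{1/3}$\\
$1/d<\gamma\le1/\sqrt d$ & $\Delta^{1/3}/\gamma$ & $(d\Delta/\gamma)^{1/3}$\\
$\gamma>1/\sqrt d$ & $\Delta^{1/3}/\gamma$ & $(\eta\Delta)^{1/3}/\gamma+\Delta^{1/2}\gamma^{-3/2}$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:main} follows from a guarantee that allows irregular drift and requires no knowledge of the parameters. Let $V_N:=\sum_{t=T-N}^{T-1}\Delta_t$ be the total drift over the last $N$ rounds.

\begin{theorem}[Unknown and Irregular Drift]\label{thm:adaptive}
There is an algorithm whose only inputs are $\delta\in(0,1)$ and the last $n\ge2$ examples before round $T$, with the following properties. Let $L:=\lceil\ln(10n/\delta)\rceil$. The algorithm, and the hypothesis $\hat h$ it outputs, run in time polynomial in $L$ and the bit length of the examples involved. For every $N\le n$ and all $\eta,\gamma$ such that $D^{(T-N)},\dots,D^{(T-1)}$ are $(\eta,\gamma)$-Massart, with probability at least $1-\delta$,
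\[
\err^{(T)}(\hat h)\le\eta+O\Big(L\,V_N+\sqrt{\eta KL^7/N}+KL^7/N\Big).
\]
\end{theorem}

The main feature of this bound is that $V_N$ is multiplied only by a logarithm. In the analysis of \cite{MCDD26}, the drift over the training window is multiplied by $1/\gamma$. Under random classification noise, our bounds hold with $\eta$ replaced by the optimal error in round $T$ (Corollary~\ref{cor:rcn}).

The results have limitations. Our hypothesis is not a halfspace, whereas that of \cite{MCDD26} is. Our initial waiting period $N^*$ can be longer than theirs by a factor of $K^{1/3}$. When $\eta$ is a constant and $d\ge\gamma^{-2}$, we match their rate up to logarithmic factors but do not improve it. Finally, we do not prove that the power of $d$ is optimal.

\subsection{Related Work}

\paragraph{Tracking Drifting Concepts}
The statistical theory of drift was developed in \cite{Bar92,HL94,Lon99} and extended to Massart noise in \cite{MCDD26}. For noiseless halfspaces, efficient learners achieve error $\tilde O(d\sqrt\Delta)$ in general \cite{HL94} and $\tilde O(\sqrt{d\Delta})$ on the uniform sphere \cite{HKY15}. Adaptation to unknown drift by comparing nested windows is due to \cite{MU23,HHW24}, and our final selection step is a variant of their method.

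\paragraph{Massart Halfspaces without Drift}
The first efficient distribution-free learner with error $\eta+\eps$ is that of \cite{DGT19}. Under cryptographic assumptions, the benchmark $\eta$ is essentially the best possible \cite{DKMR22}. We borrow from \cite{DGT19} the plan of classifying one region at a time by convex optimization. With a margin, $\tilde O(\gamma^{-2}\eps^{-2})$ examples suffice \cite{CKST24,DZ24}. Without one, \cite{DKT21} rescale the points by a Forster transform and obtain sample complexity $\poly(d/\eps)$, independent of the bit length. Our use of rescaling comes from their work.

Such learners do not give the exponent $1/3$ when used as black boxes. A window of $N$ drifting examples is in general close to an i.i.d.\ sample only if $N^2\Delta=O(1)$. Hence even an excess error proportional to $N^{-1/2}$ yields only $\Delta^{1/4}$ in this way.

\paragraph{Row Sampling and Leave-One-Out Prediction}
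We use three further known techniques, and we prove the versions that we need. Lemma~\ref{lem:rescale} is a regularized, terminating form of the reweighting procedure of \cite{CLM15}. Lemma~\ref{lem:uniform} adapts the chaining arguments behind $\ell_1$ row sampling \cite{BLM89,CP15}; see \cite{MO24} for asymmetric losses. Lemma~\ref{lem:block} uses the forward and backward martingales with which \cite{ACSZ23} turn leave-one-out bounds into high-probability bounds.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and $\norm{w}_M^2=w^\top Mw$. We often use that $|\E_Pf-\E_{P'}f|\le\dtv(P,P')$ if $f$ takes values in an interval of length $1$.

Throughout, $n$ and $L$ are as in Theorem~\ref{thm:adaptive}, and every sample has size at most $n$. A bound holds \emph{with high probability} (w.h.p.) if, for any desired constant $c$, its hidden constants can be chosen so that it fails with probability at most $\exp(-cL)$. This notion is closed under $\poly(n,L)$ intersections.

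For $p,q\ge0$, we write $p\lesssim_\Lambda q$ if $\sqrt p\le\sqrt q+O(\sqrt\Lambda)$, and $p\approx_\Lambda q$ if this holds in both directions. These relations can be chained a constant number of times. By Minkowski's inequality, they are preserved under nonnegative linear combinations whose coefficients sum to $O(1)$. Squaring shows that $p\lesssim_\Lambda q$ implies
\begin{equation}\label{eq:rules}
p\le q+O(\sqrt{q\Lambda}+\Lambda)
\qquad\text{and}\qquad
q\ge p-O(\sqrt{p\Lambda})\ge\tfrac23p-O(\Lambda).
\end{equation}

\section{Partially Labeling a Finite Sample under Massart Noise}\label{sec:finite}

We begin with the idea of the algorithm, for $\gamma=0$. After a suitable rescaling of the points, a convex program can find a region of mass about $1/d$ on which a halfspace has error close to $\eta$. If the distribution drifts by $v$ while the training examples are collected, the error rate on this region may rise by about $dv$. Reusing one window for all regions would therefore multiply the drift of the window by $d$.

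We instead cut the window into $\tilde O(d)$ consecutive blocks and learn one region from each. A block with internal drift $v$ costs $dv$ on mass $1/d$, that is, $O(v)$. These costs add up to the drift of the window. Drift that occurs after a block has ended is not amplified at all, since the rule of that block is then a fixed bounded function. If $\tilde O(d/\eps^2)$ examples per block suffice for accuracy $\eps$, the total excess error is $\eps+\tilde O(d^2\Delta/\eps^2)$, which gives $d^{2/3}\Delta^{1/3}$.

The obstacle is the size of the blocks. A Forster transform has about $d^2$ parameters, so uniform convergence over such transforms, as used in \cite{DKT21}, is too expensive. We therefore never fix a rescaling, and recompute it with the test point included. This reduces the task to a problem about a finite sample in which half of the labels are hidden. Algorithm~\ref{alg:partial} solves that problem.

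A \emph{partial prediction} is a pair $(a,u)$ with $|u|\le a\le1$. It stands for answering with probability $a$, by a random sign of mean $u/a$. On label $y$, it gives a wrong answer with probability
\[
e:=(a-yu)/2\in[0,a].
\]
An integer $\kappa\ge4$ specifies that we wish to answer on a $1/\kappa$ fraction of the points. For points $z_i\in\Q^k$, we put
\[
\Lambda:=(1+k/\kappa)L^3 .
\]
The algorithm also uses an integer $W\ge d$ such that every feasible system $\{\sigma_i\,w\cdot z_i\ge1\text{ for all }i\}$, with $\sigma_i\in\{\pm1\}$, has a solution with $\norm{w}_\infty\le W$. A feasible rational linear system has a solution of polynomial bit length \cite[Chapter 10]{Sch86}. So we can take $W$ to be a fixed function of the points $z_i$ and of $d$, of polynomial bit length.

\begin{algorithm}[ht]
\caption{\textsc{PartialLabel} (Predicting a Fraction of the Hidden Labels)}\label{alg:partial}
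\begin{algorithmic}[1]
\State \textbf{Input:} $\kappa$; points $(z_i)_{i\in J}$ in $\Q^k$, with $r:=|J|\ge1$; a partition of $J$ into \emph{shown} indices $S$ and \emph{hidden} indices $H$; labels $(y_i)_{i\in S}$
\State $A\gets r/\kappa$, \ $\alpha\gets\min\{1,8k/r\}$, \ $\lambda\gets1/(4rkW^2)$, \ and $c_i\gets1$ for all $i$
\State Maintain $M=\lambda I+\sum_ic_i^2z_iz_i^\top$ and the leverage scores $\ell_i=c_i^2z_i^\top M^{-1}z_i$
\While{$\ell_i>\alpha$ for some $i$}
\State Halve $c_i$ for the least such $i$
\EndWhile
\State Let $u(w):=(c_i\,w\cdot z_i)_{i\in J}$ and $U:=\{u(w):\norm{w}_\infty\le W,\ \norm{u(w)}_\infty\le\frac12,\ \norm{u(w)}_1\le3A\}$
\State Find $\hat u$ maximizing $\sum_{i\in S}y_iu_i$ over all $u\in U$ with $\sum_{i\in S}|u_i|\le A$\label{line:lp}
\State $p\gets2(A-\sum_{i\in S}|\hat u_i|)/r$, \ and $a_i\gets|\hat u_i|+p$ for all $i$
\State \textbf{Return} $(a_i,\hat u_i)_{i\in J}$
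\end{algorithmic}
\end{algorithm}

Line~\ref{line:lp} is a linear program, which we solve by a fixed deterministic polynomial-time algorithm. Since $0\le p\le2/\kappa\le1/2$, the outputs are partial predictions. The set $U$ depends on neither the labels nor the partition. The next two lemmas are proved in Appendix~\ref{app:finite}.

\begin{lemma}[Rescaling]\label{lem:rescale}
The loop in Algorithm~\ref{alg:partial} ends after at most $r\ln(1+\sum_i\norm{z_i}_2^2/\lambda)$ iterations, so the algorithm is efficient. When the loop ends, $c_i=1$ for at least $r/2$ indices.
\end{lemma}

\begin{lemma}[Shown versus Hidden]\label{lem:uniform}
Fix the points, and fix $1$-Lipschitz functions $g_i:\R\to[0,\infty)$ with $g_i(0)=0$. If $S$ is a uniformly random subset of $J$, then w.h.p., simultaneously for all $u\in U$,
\[
\sum_{i\in S}g_i(u_i)\approx_\Lambda\sum_{i\in H}g_i(u_i).
\]
\end{lemma}

Although $U$ has $k$ parameters, the error in Lemma~\ref{lem:uniform} is governed by $k/\kappa$. In the margin-free case this ratio is a constant.

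We run Algorithm~\ref{alg:partial} on points $z_i=\varphi(x_i)$, for a feature map $\varphi:\Q^d\to\Q^k$. The following definition lets us treat the cases with and without a margin together.

\begin{definition}[Fit]\label{def:fit}
The pair $(\varphi,\kappa)$ \emph{fits} the points $(x_i)$ and the unit vector $w$ if one of the following holds.
\begin{enumerate}
\item[(I)] $\varphi(x)=(x,1)$ and $\kappa\ge96(d+1)$.
\item[(II)] $\gamma>0$, $\kappa\ge36/\gamma$, all $\norm{x_i}_2\le1$, and there is $\tilde w\in\R^k$ with $\norm{\tilde w}_\infty\le d$ such that $|\tilde w\cdot\varphi(x_i)-w\cdot x_i|\le\gamma/2$ for all $i$.
\end{enumerate}
\end{definition}

This property passes to subsets of the points. In the next lemma, $B$ measures how far the sample is from satisfying the noise and margin conditions. It enters the conclusion with an absolute constant.

\begin{lemma}[Error on the Hidden Points]\label{lem:finite}
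Suppose that $(\varphi,\kappa)$ fits the fixed points $(x_i)_{i\in J}$ and $w$. Let the labels be independent, with $q_i:=\Pr[y_i\ne h_w(x_i)]$, and let $S$ be a uniformly random subset of $J$, independent of the labels. Put
\[
B:=\sum_{i\in J}\big((q_i-\eta)_++\Ind\{|w\cdot x_i|<\gamma\}\big).
\]
Then w.h.p.\ the output of Algorithm~\ref{alg:partial}, with $e_i:=(a_i-y_i\hat u_i)/2$, satisfies
\[
\sum_{i\in H}a_i\approx_\Lambda A
\qquad\text{and}\qquad
\sum_{i\in H}e_i\lesssim_\Lambda\eta A+2B .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a comparison vector.} We construct $u^\circ\in U$, depending on neither the labels nor $S$, such that
\begin{equation}\label{eq:witness}
\norm{u^\circ}_1\ge3A-B
\qquad\text{and}\qquad
\sum_{i\in J}\big(\E[(y_iu_i^\circ)_-]-\eta|u_i^\circ|\big)_+\le B .
\end{equation}

In case (I), the system $\{h_w(x_i)\,w'\cdot(x_i,1)\ge1\}$ is feasible: take a large multiple of $(w,\eps)$ for a small $\eps>0$. Choose a solution with $\norm{w'}_\infty\le W$. Some $c_i$ equals $1$, so $\norm{u(w')}_\infty\ge1$. Scale $w'$ down until $u':=u(w')$ has $\norm{u'}_\infty=1/2$. Then $\lambda\norm{w'}_2^2\le1/4\le\norm{u'}_1/2$. By Cauchy--Schwarz, $(u'_i)^2\le\ell_i\norm{w'}_M^2$, and hence
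\[
\tfrac14\le\alpha\big(\norm{u'}_2^2+\lambda\norm{w'}_2^2\big)\le\alpha\norm{u'}_1 .
\]
Thus $\norm{u'}_1\ge r/(32k)\ge3A$. Every $u'_i$ has the sign $h_w(x_i)$.

In case (II), let $u':=u(\tilde w/3)$, so that $\norm{u'}_\infty\le1/2$. If $|w\cdot x_i|\ge\gamma$, then $u_i'$ has the sign $h_w(x_i)$. If in addition $c_i=1$, then $|u'_i|\ge\gamma/6$. By Lemma~\ref{lem:rescale}, $\norm{u'}_1\ge(\gamma/6)(r/2-B)\ge3A-B$.

In both cases, let $u^\circ=u'$ if $\norm{u'}_1\le3A$, and otherwise scale $u'$ down to $\ell_1$ norm $3A$. If $|w\cdot x_i|\ge\gamma$, the $i$th summand in \eqref{eq:witness} equals $(q_i-\eta)_+|u_i^\circ|$. Every other summand is at most $1$. This proves \eqref{eq:witness}.

\emph{Step 2: the value of the linear program.} The vector $\hat u$ minimizes
\[
\Phi(u):=\frac12\Big(A-\sum_{i\in S}y_iu_i\Big)=\sum_{i\in S}(y_iu_i)_-+\frac12\Big(A-\sum_{i\in S}|u_i|\Big)
\]
over the feasible set. By Fact~\ref{fact:mart} and \eqref{eq:rules}, w.h.p.\ $\sum_{i\in S}|u_i^\circ|\ge\norm{u^\circ}_1/3-O(L)\ge A-B-O(L)$. Let $u^*=\theta u^\circ$, with $\theta\in[0,1]$ as large as possible subject to $\sum_{i\in S}|u_i^*|\le A$. Then $u^*$ is feasible, and $A-\sum_{i\in S}|u_i^*|\le B+O(L)$.

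Given $S$, the vector $u^*$ is fixed, and \eqref{eq:witness} shows that $\sum_{i\in S}(y_iu_i^*)_-$ has mean at most $\eta A+B$. A second use of Fact~\ref{fact:mart} gives, w.h.p.,
\[
\Phi(\hat u)\le\Phi(u^*)\lesssim_L\eta A+2B .
\]

\emph{Step 3: passing to the hidden points.} Condition on the labels, and apply Lemma~\ref{lem:uniform} with $g_i(t)=|t|$ and with $g_i(t)=(y_it)_-$. Also, $|H|\approx_Lr/2$ w.h.p.\ by Fact~\ref{fact:mart}. Since $p\le1$, we obtain
\begin{align*}
\sum_{i\in H}a_i&=\sum_{i\in H}|\hat u_i|+p|H|\ \approx_\Lambda\ \sum_{i\in S}|\hat u_i|+\frac{pr}2=A,\\
\sum_{i\in H}e_i&=\sum_{i\in H}(y_i\hat u_i)_-+\frac{p|H|}2\ \approx_\Lambda\ \sum_{i\in S}(y_i\hat u_i)_-+\frac{pr}4=\Phi(\hat u).
\end{align*}
Together with Step 2, this proves the lemma.
\end{proof}

\section{Efficiently Learning Drifting Halfspaces without a Margin}\label{sec:drift}

We now prove Theorems~\ref{thm:main} and~\ref{thm:adaptive}. A \emph{partial rule} is a pair of functions $(a,u)$ on $\Q^d$ with $|u|\le a\le1$. We associate with it the function $e(x,y):=(a(x)-yu(x))/2$.

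Algorithm~\ref{alg:block} builds a partial rule from one block of examples. It is given a weight $s(x)$, which will be the probability that no earlier rule answers on $x$. The rule is represented by the block together with the algorithm's random choices. Evaluating it at a point takes $m/2$ calls to Algorithm~\ref{alg:partial}.

\begin{algorithm}[ht]
\caption{\textsc{BlockRule} (Learning a Partial Rule from One Block)}\label{alg:block}
\begin{algorithmic}[1]
\State \textbf{Input:} $\varphi$; $\kappa$; a weight $s:\Q^d\to[0,1]$; examples $(x_i,y_i)_{i\in[m]}$, with $m$ even
\State Independently for each $i$, mark $i$ as \emph{live} with probability $s(x_i)$
\State Independently for each $i$, mark $i$ as shown or hidden by a fair coin
\State Draw a uniformly random permutation $\pi$ of $[m]$
\For{$t=m/2+1,\dots,m$}
\State Define $(\bar a_t(x),\bar u_t(x))$ as the output of \textsc{PartialLabel} at index $\pi(t)$ on the following input: the live indices $i\in\{\pi(1),\dots,\pi(t-1)\}$, with their points $\varphi(x_i)$, marks and shown labels, together with the index $\pi(t)$, treated as hidden and carrying the point $\varphi(x)$
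\EndFor
\State \textbf{Return} $(a,u):=\frac2m\sum_{t>m/2}(\bar a_t,\bar u_t)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One Block]\label{lem:block}
Fix $\varphi$, $\kappa$ and $s$. Let $P$ be $(\eta,\gamma)$-Massart with target $w$, and let $(x_i,y_i)\sim P_i$ be independent, where $\dtv(P_i,P)\le v$ for all $i\in[m]$. Then w.h.p., either $(\varphi,\kappa)$ does not fit $(x_i)_{i\in[m]}$ and $w$, or the rule returned by Algorithm~\ref{alg:block} satisfies
\begin{align}
\E_P[s\,(e-\eta a)]&\le O\Big(v+\sqrt{\frac{\eta\Lambda}{\kappa m}}+\frac\Lambda m\Big),\label{eq:block-err}\\
\E_P[s\,a]&\ge\frac{\E_P[s]}{2\kappa}-O\Big(v+\frac\Lambda m\Big).\label{eq:block-cov}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:block}. It examines the predictions made on the examples $\pi(t)$ in two ways. If $\pi$ is revealed backward, then $\pi(t)$ is a random member of a known sample, and Lemma~\ref{lem:finite} applies. If the examples are revealed forward, then example $\pi(t)$ is a fresh test example for $(\bar a_t,\bar u_t)$. Neither view needs the examples to be identically distributed.

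Algorithm~\ref{alg:main} is the full learner. For each setting of the parameters, it arranges the rules of consecutive blocks in a randomized decision list, oldest first. The function $F$ is the mean prediction of this list. The learner rounds $F$ at all thresholds in a grid and chooses among the resulting hypotheses on validation data. The absolute constant $C$ is fixed in the proof of Lemma~\ref{lem:select}.

\begin{algorithm}[ht]
\caption{\textsc{DriftCascade} (Tracking a General Halfspace under Massart Noise)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta$ and the examples of rounds $T-n,\dots,T-1$
\State Use rounds $T-2,T-4,\dots$ for training and rounds $T-1,T-3,\dots$ for validation
\State For each power of two $k\le n$, draw a uniformly random matrix $\Pi_k\in\{\pm1\}^{k\times d}$
\State Let $\mathcal C$ consist of the constant hypothesis $+1$
\For{each map $\varphi$ among $x\mapsto(x,1)$ and the maps $x\mapsto\Pi_kx$}
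\For{all powers of two $\kappa\ge4$ and $m\ge2$ with $2Rm\le n$, where $R:=2\kappa L$}
\State Cut the latest $Rm$ training examples into $R$ consecutive blocks of size $m$, oldest first
\State $s^{(1)}\gets1$
\For{$j=1,\dots,R$}
\State $(a^{(j)},u^{(j)})\gets\textsc{BlockRule}(\varphi,\kappa,s^{(j)},\text{block }j)$, \ $s^{(j+1)}\gets s^{(j)}(1-a^{(j)})$
\EndFor
\State $F\gets\sum_{j=1}^Rs^{(j)}u^{(j)}$
\State Add $x\mapsto\sign(F(x)-\theta)$ to $\mathcal C$ for each $\theta\in\{-1+2i/n:i\in[n]\}$
\EndFor
\EndFor
\For{$j=0,1,\dots,\lfloor\log_2n\rfloor-1$}\label{line:select}
\State Let $\widehat\err_j$ be the error rate on the latest $2^j$ validation examples, and $\rho_j:=C\sqrt{L/2^j}$
\State Delete from $\mathcal C$ every $h$ with $\widehat\err_j(h)^{1/2}>\min_{h'\in\mathcal C}\widehat\err_j(h')^{1/2}+2\rho_j$
\EndFor
\State \textbf{Return} any $\hat h\in\mathcal C$
\end{algorithmic}
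\end{algorithm}

The next lemma shows that the drift of the window is paid for only once, although it affects all $R$ rules.

\begin{lemma}[Drift across Blocks]\label{lem:cascade}
Fix $(\varphi,\kappa,m)$ in Algorithm~\ref{alg:main}. Let $t_j$ be the first round of block $j$, and suppose that $D^{(t_j)}$ is $(\eta,\gamma)$-Massart with target $w_j$. Then w.h.p., either $(\varphi,\kappa)$ does not fit the points of block $j$ and $w_j$ for some $j$, or
\[
\E_{D^{(T)}}\Big[\frac{1-yF(x)}2\Big]\le\eta+O\Big(V_{2Rm}+R\sqrt{\frac{\eta\Lambda}{\kappa m}}+\frac{R\Lambda}m\Big).
\]
\end{lemma}

\begin{proof}
Put $t_{R+1}:=T$, write $\E_j$ for expectation under $D^{(t_j)}$, and let $v_j:=\sum_{t_j\le t<t_{j+1}}\Delta_t$. Then $\sum_jv_j=V_{2Rm}$. All distributions of block $j$, and also $D^{(t_{j+1})}$, are within distance $v_j$ of $D^{(t_j)}$. The weight $s^{(j)}$ is independent of block $j$. By Lemma~\ref{lem:block}, we may therefore assume that \eqref{eq:block-err} and \eqref{eq:block-cov} hold for every $j$, with $P=D^{(t_j)}$, $s=s^{(j)}$ and $v=v_j$.

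We first bound the mass on which no rule answers. By \eqref{eq:block-cov},
\[
\E_{j+1}[s^{(j+1)}]\le\E_j[s^{(j+1)}]+v_j\le\Big(1-\frac1{2\kappa}\Big)\E_j[s^{(j)}]+O(v_j+\Lambda/m).
\]
Since $(1-\frac1{2\kappa})^R\le\exp(-L)\le1/m$, iterating gives
\begin{equation}\label{eq:left}
\E_{R+1}[s^{(R+1)}]=O(V_{2Rm}+R\Lambda/m).
\end{equation}

Next, let $G_j:=\sum_{i\le j}s^{(i)}(e^{(i)}-\eta a^{(i)})$, with $G_0=0$. We have $0\le e^{(i)}\le a^{(i)}$ and $\sum_{i\le j}s^{(i)}a^{(i)}=1-s^{(j+1)}\le1$. Hence $G_j$ takes values in $[-\eta,1-\eta]$, however large $j$ is. It follows that
\[
\E_{j+1}[G_j]\le\E_j[G_j]+v_j=\E_j[G_{j-1}]+\E_j\big[s^{(j)}(e^{(j)}-\eta a^{(j)})\big]+v_j .
\]
Summing over $j$ and using \eqref{eq:block-err}, we get
\begin{equation}\label{eq:G}
\E_{R+1}[G_R]\le O\Big(V_{2Rm}+R\sqrt{\frac{\eta\Lambda}{\kappa m}}+\frac{R\Lambda}m\Big).
\end{equation}
Finally, we have pointwise
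\[
\frac{1-yF}2=\sum_{j=1}^Rs^{(j)}e^{(j)}+\frac{s^{(R+1)}}2\le\eta+G_R+s^{(R+1)} .
\]
The lemma follows from \eqref{eq:left} and \eqref{eq:G}.
\end{proof}

The last ingredient concerns the final loop. Its proof is in Appendix~\ref{app:select}.

\begin{lemma}[Selection]\label{lem:select}
Let $\eps_0$ be the least value of $\err^{(T)}$ on $\mathcal C$ before the loop in Line~\ref{line:select} starts, and let $2\le N\le n$. Then w.h.p.\ $\err^{(T)}(\hat h)\le\eps_0+O\big(LV_N+\sqrt{\eps_0L/N}+L/N\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
There are $O(n\log^3n)$ candidates. Evaluating any $s^{(j)}$ or $F$ at a point takes at most $n$ calls to Algorithm~\ref{alg:partial}. These calls are not nested, because the marks of each block are stored once they are drawn. The claims about running time thus follow from Lemma~\ref{lem:rescale}.

For the error bound, we may assume that $N\ge C'KL^7$ for a large constant $C'$, since otherwise the bound is trivial. We single out one parameter setting. In each case, $\kappa$ is the least power of two allowed by the relevant part of Definition~\ref{def:fit}.
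\begin{itemize}
\item If $\gamma\le1/d$, take $\varphi(x)=(x,1)$ and $\kappa=\Theta(d)$. Then (I) holds.
\item If $1/d<\gamma\le1/\sqrt d$, take $\varphi(x)=(x,1)$ and $\kappa=\Theta(1/\gamma)$. Then (II) holds for block $j$ with $\tilde w=(w_j,0)$.
\item If $\gamma>1/\sqrt d$, we use a random projection, as in \cite{AV06}. Take $\varphi(x)=\Pi_kx$ with $k=\Theta(L/\gamma^2)$, and $\kappa=\Theta(1/\gamma)$. The vector $\tilde w=\Pi_kw_j/k$ has $\norm{\tilde w}_\infty\le\sqrt d$. The examples are independent of $\Pi_k$. So by Fact~\ref{fact:jl} and a union bound over the training points, (II) holds for all blocks w.h.p.
\end{itemize}
In all three cases $\kappa(\kappa+k)=O(KL)$, that is, $\kappa^2\Lambda=O(KL^4)$. Our assumption on $N$ ensures that $k\le n$ and $4R\le N$. Let $m$ be the largest power of two with $2Rm\le N$. Then $m\ge2$ and $m>N/(4R)$, and the algorithm tries this setting. Since $R=2\kappa L$,
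\[
\frac{R\Lambda}m\le\frac{4R^2\Lambda}N=O\Big(\frac{KL^6}N\Big)
\qquad\text{and}\qquad
R\sqrt{\frac{\eta\Lambda}{\kappa m}}\le\sqrt{\frac{4\eta R^3\Lambda}{\kappa N}}=O\Big(\sqrt{\frac{\eta KL^7}N}\Big).
\]

We have $|F|\le1$. For each $(x,y)$, the fraction of grid thresholds $\theta$ with $\sign(F(x)-\theta)\ne y$ is within $1/n$ of $(1-yF(x))/2$. Averaging over $\theta$ and applying Lemma~\ref{lem:cascade} conditionally on $\varphi$, we find that w.h.p.
\[
\eps_0\le\eta+\xi,\qquad\text{where }\ \xi=O\Big(V_N+\sqrt{\eta KL^7/N}+KL^6/N\Big).
\]
Now apply Lemma~\ref{lem:select}, and note that $\sqrt{\eps_0L/N}\le\sqrt{\eta L/N}+\xi+L/N$. This gives the stated bound w.h.p., and in particular with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim is trivial if $K\Delta\ge1$. Otherwise $2\le N^*\le\lceil1/\Delta\rceil$. Apply Theorem~\ref{thm:adaptive} with $n=\min\{T-1,\lceil1/\Delta\rceil\}$ and $N=N^*$. Each of $V_N\le N\Delta$, $\sqrt{\eta K/N}$ and $K/N$ is $O((\eta K\Delta)^{1/3}+(K\Delta)^{1/2})$. This quantity is $O((K\Delta)^{1/3})$, and $K\le d^2$.
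\end{proof}

\paragraph{Random Classification Noise}
Suppose that in round $t$ every label is flipped with the same unknown probability $\eta_t<1/2$. The least error of any classifier in round $t$ is then $\opt_t=\eta_t$. Because the learner is not given the noise rate, it competes with the current one.

\begin{corollary}[Tracking under Random Classification Noise]\label{cor:rcn}
Under random classification noise, Theorems~\ref{thm:main} and~\ref{thm:adaptive} hold with $\eta$ replaced by $\opt_T$ in the error bounds and in $N^*$. In particular, general halfspaces can be tracked efficiently to error $\opt_T+\tilde O(d^{2/3}\Delta^{1/3})$.
\end{corollary}

\begin{proof}
The least error of any classifier is $1$-Lipschitz in total variation, so $\eta_t\le\opt_T+V_N$ for $T-N\le t<T$. Apply Theorem~\ref{thm:adaptive} with $\eta$ equal to the largest of these $\eta_t$, and use $\sqrt{V_NKL^7/N}\le V_N+KL^7/N$. The analogue of Theorem~\ref{thm:main} follows as before.
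\end{proof}

\paragraph{The Realizable Case}
At $\eta=0$, Theorem~\ref{thm:main} gives error $\tilde O(\sqrt{K\Delta})$. This recovers both the bound $\tilde O(d\sqrt\Delta)$ of \cite{HL94} and the bound $\tilde O(\sqrt\Delta\,\gamma^{-3/2})$ of \cite{MCDD26}. The theorem shows that these rates persist under Massart noise of rate up to $\sqrt{K\Delta}$.

\section{Conclusion}

Drifting halfspaces with Massart noise can be learned efficiently with excess error proportional to $\Delta^{1/3}$, up to logarithmic factors, with no assumption on the marginal distribution. Two questions remain. The first is the power of $d$. Taking $1-2\eta$ of order $(d\Delta)^{1/3}$ in \cite[Theorem 2.2]{MCDD26} shows that any bound that is uniform in $\eta$ must be $\Omega((d\Delta)^{1/3})$, which leaves a gap of $d^{1/3}$. The second is whether our rate can be achieved by an efficient learner that outputs a halfspace.

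\begin{thebibliography}{MCDD26}
\small
\bibitem[Ach03]{Ach03} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 66, 2003.
\bibitem[ACSZ23]{ACSZ23} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023. arXiv:2304.09167.
\bibitem[AV06]{AV06} R.~Arriaga and S.~Vempala. An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning}, 63, 2006.
\bibitem[Bar92]{Bar92} P.~Bartlett. Learning with a slowly changing distribution. \emph{COLT}, 1992.
\bibitem[BLM89]{BLM89} J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162, 1989.
\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. \emph{NeurIPS}, 2024. arXiv:2501.09851.
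\bibitem[CLM+15]{CLM15} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015. arXiv:1408.5099.
\bibitem[CP15]{CP15} M.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019. arXiv:1906.10075.
\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022. arXiv:2207.14266.
\bibitem[DKT21]{DKT21} I.~Diakonikolas, D.~Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. \emph{NeurIPS}, 2021. arXiv:2107.05582.
\bibitem[DZ24]{DZ24} I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. \emph{NeurIPS}, 2024. arXiv:2501.09691.
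\bibitem[H{\aa}s94]{Has94} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.}, 7, 1994.
\bibitem[HHW24]{HHW24} E.~Han, C.~Huang, and K.~Wang. Model assessment and selection under temporal distribution shift. \emph{ICML}, 2024. arXiv:2402.08672.
\bibitem[HKY15]{HKY15} S.~Hanneke, V.~Kanade, and L.~Yang. Learning with a drifting target concept. \emph{ALT}, 2015. arXiv:1505.05215.
\bibitem[HL94]{HL94} D.~Helmbold and P.~Long. Tracking drifting concepts by minimizing disagreements. \emph{Machine Learning}, 14:27--45, 1994.
\bibitem[Lon99]{Lon99} P.~Long. The complexity of learning according to two models of a drifting environment. \emph{Machine Learning}, 37, 1999.
\bibitem[MCDD26]{MCDD26} M.~Ma, G.~Cao, J.~Diakonikolas, and I.~Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.
\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34, 2006.
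\bibitem[MO24]{MO24} A.~Munteanu and S.~Omlor. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. \emph{ICML}, 2024. arXiv:2406.00328.
\bibitem[MU23]{MU23} A.~Mazzetto and E.~Upfal. An adaptive algorithm for learning with unknown distribution drift. \emph{NeurIPS}, 2023. arXiv:2305.02252.
\bibitem[Sch86]{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section*{Appendix}
Appendix~\ref{app:facts} collects three probabilistic tools. Appendices~\ref{app:finite} and~\ref{app:drift} contain the proofs deferred from Sections~\ref{sec:finite} and~\ref{sec:drift}.

\section{Concentration Inequalities}\label{app:facts}

The first tool is a standard form of the martingale Bernstein inequality. We include its short proof to match our notation.

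\begin{fact}[Martingale Concentration]\label{fact:mart}
Let $X_1,X_2,\dots$ be at most $n$ random variables with values in $[0,1]$, adapted to a filtration $(\mathcal F_i)$, and let $\mu_i:=\E[X_i\mid\mathcal F_{i-1}]$. Then w.h.p.\ $\sum_iX_i\approx_L\sum_i\mu_i$.
\end{fact}

\begin{proof}
Let $X=\sum_iX_i$ and $\mu=\sum_i\mu_i$. For $|\theta|\le1$ we have $\exp(\theta X_i)\le1+(\theta+\theta^2)X_i$, so $\E\exp(\theta(X-\mu)-\theta^2\mu)\le1$. By Markov's inequality, w.h.p.\ $\theta(X-\mu)\le\theta^2\mu+O(L)$ for all $\theta=\pm2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$. Choosing $|\theta|$ within a factor $2$ of $\min\{1,\sqrt{L/\mu}\}$ gives $|X-\mu|=O(\sqrt{\mu L}+L)$. If $\mu\ge L$, then $|\sqrt X-\sqrt\mu|\le|X-\mu|/\sqrt\mu=O(\sqrt L)$. Otherwise both $X$ and $\mu$ are $O(L)$.
\end{proof}

\begin{fact}[{Dudley's Tail Bound, \cite[Theorem 8.1.6]{Ver18}}]\label{fact:dudley}
Let $\mathcal G\subset\R^r$ be a finite set that contains $0$ and has Euclidean diameter at most $b$. Let $\mathcal N(\rho)$ be its Euclidean covering number at radius $\rho$, and let $\sigma$ be uniform in $\{\pm1\}^r$. For every $t\ge0$, with probability at least $1-2\exp(-t^2)$,
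\[
\max_{g\in\mathcal G}|\sigma\cdot g|=O\Big(\int_0^b\sqrt{\ln\mathcal N(\rho)}\,d\rho+tb\Big).
\]
\end{fact}

The last tool follows by applying the norm estimate of \cite{Ach03} to $w+x$ and $w-x$.

\begin{fact}[Random Projection]\label{fact:jl}
Let $\norm{w}_2,\norm{x}_2\le1$, let $\eps\in(0,1)$, and let $\Pi$ be uniform in $\{\pm1\}^{k\times d}$. Then $\Pr\big[|(\Pi w)\cdot(\Pi x)/k-w\cdot x|>\eps\big]\le4\exp(-\Omega(k\eps^2))$.
\end{fact}

\section{Proofs Deferred from Section~\ref{sec:finite}}\label{app:finite}

\subsection{Proof of Lemma~\ref{lem:rescale}}

At all times $\ell_i<1$ for each $i$, and $\sum_i\ell_i=\mathrm{tr}(I-\lambda M^{-1})\le k$. If $\alpha=1$, no weight is ever halved. So assume that $\alpha=8k/r$.

Halving $c_i$ subtracts $\frac34c_i^2z_iz_i^\top$ from $M$. This multiplies $\det M$ by $1-\frac34\ell_i\le\exp(-3\alpha/4)$. The determinant is initially at most $(\lambda+\sum_i\norm{z_i}_2^2)^k$ and is always at least $\lambda^k$. Hence there are at most $\frac{4k}{3\alpha}\ln(1+\sum_i\norm{z_i}_2^2/\lambda)$ iterations, and $\frac{4k}{3\alpha}=r/6$. The number of iterations is therefore polynomial in the input length, and so is the bit length of the weights.

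The matrix $M$ only decreases in the positive semidefinite order. So $\ell_i>\alpha/4$ immediately after $c_i$ is halved, and $\ell_i$ does not decrease when another weight is halved. At the end, every index with $c_i<1$ thus has $\ell_i>\alpha/4$. There are at most $4k/\alpha=r/2$ such indices. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

Put $\Lambda_0:=1+k/\kappa$, so that $\Lambda=\Lambda_0L^3$. We first show that $U$ has small covers in the $\ell_\infty$ norm.

\begin{claim}\label{cl:cover}
For every power of two $\tau\in[1/r,1]$, the set $U$ has a partition into $\exp(O(\Lambda_0L/\tau))$ parts of $\ell_\infty$ diameter at most $\tau$.
\end{claim}

\begin{proof}
For $\tau=1$, one part suffices. We show how to split a part of diameter at most $2\tau$ into $\exp(O(\Lambda_0L/\tau))$ parts of diameter at most $\tau$. The claim then follows by summing a geometric series in the exponent.

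Represent each element of the part as $u(w)$ with $\norm{w}_\infty\le W$, and fix one element $u(w_0)$. Every element $u(w)$ of the part satisfies
\[
\norm{w-w_0}_M^2=\norm{u(w)-u(w_0)}_2^2+\lambda\norm{w-w_0}_2^2\le2\tau\cdot6A+1/r\le\tau(12A+1).
\]
We approach $w$ by perceptron-type steps, starting from $v=w_0$. As long as $\beta:=c_iz_i\cdot(w-v)$ satisfies $|\beta|>\tau/2$ for some $i$, take the least such $i$ and add $\sign(\beta)\frac\tau{2\alpha}M^{-1}c_iz_i$ to $v$. Since $\ell_i\le\alpha$, this decreases $\norm{w-v}_M^2$ by
\[
\frac{\tau|\beta|}\alpha-\frac{\tau^2\ell_i}{4\alpha^2}\ge\frac{\tau^2}{4\alpha}.
\]
The process therefore stops within $4\alpha(12A+1)/\tau$ steps. This is $O(\Lambda_0/\tau)$, because $\alpha A\le8k/\kappa$ and $\alpha\le1$.

The final $v$ satisfies $\norm{u(w)-u(v)}_\infty\le\tau/2$. It is determined by the sequence of indices and signs that were used, so it takes at most $(2r+1)^{O(\Lambda_0/\tau)}$ values. Grouping the elements by their final $v$ gives the required split, as $\ln(2r+1)=O(L)$.
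\end{proof}

Write $g(u):=(g_i(u_i))_{i\in J}$ and $G(u):=\sum_ig_i(u_i)\le r/2$. Let $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ for $i\in H$. Fix a power of two $Q\in[1,r]$, and let $U_Q:=\{u\in U:G(u)\le Q\}$. For $u,u'\in U_Q$,
\begin{equation}\label{eq:metric}
\norm{g(u)-g(u')}_2^2\le\norm{g(u)-g(u')}_1\norm{g(u)-g(u')}_\infty\le2Q\norm{u-u'}_\infty .
\end{equation}

Take the partition of Claim~\ref{cl:cover} at the power of two $\tau_0\in[1/r,2/r)$. From each part that meets $U_Q$ choose one element of $U_Q$, and include $0$ among the choices. Let $\mathcal G$ be the image of the chosen elements under $g$. Replacing $u\in U_Q$ by the element chosen from its part changes $\sigma\cdot g(u)$ by at most $r\tau_0\le2$.

By \eqref{eq:metric}, the diameter of $\mathcal G$ is at most $\sqrt{2Q}$. Also $\ln|\mathcal G|=O(\Lambda_0Lr)$. Using Claim~\ref{cl:cover} with $\tau$ of order $\rho^2/Q$, together with \eqref{eq:metric}, we get
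\[
\ln\mathcal N(\rho)=O\big(\Lambda_0L\min\{Q/\rho^2,r\}\big)\qquad\text{for }0<\rho\le\sqrt{2Q}.
\]
The integral in Fact~\ref{fact:dudley} is thus $O(\sqrt{\Lambda_0LQ}\,(1+\ln r))=O(\sqrt{\Lambda Q})$. Apply that fact with $t=\Theta(\sqrt L)$, and take a union bound over $Q$. W.h.p., $|\sigma\cdot g(u)|=O(\sqrt{\Lambda Q})$ for all $Q$ and all $u\in U_Q$.

Now let $u\in U$. If $G(u)\le1$, both sums in the lemma are at most $1$. Otherwise choose $Q$ with $G(u)\le Q<2G(u)$. Then
\[
\bigg|\Big(\sum_{i\in S}g_i(u_i)\Big)^{1/2}-\Big(\sum_{i\in H}g_i(u_i)\Big)^{1/2}\bigg|\le\frac{|\sigma\cdot g(u)|}{\sqrt{G(u)}}=O(\sqrt\Lambda),
\]
as required. \qed

\section{Proofs Deferred from Section~\ref{sec:drift}}\label{app:drift}

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

Throughout, $t$ ranges over $m/2+1,\dots,m$, so that $\sum_t1/t\le1$.

\paragraph{Step 1: The Effect of Drift on the Sample}
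Let $q_i(x):=\Pr_{P_i}[y\ne h_w(x)\mid x]$, set to $0$ outside the support of $P_i$. Define
\[
B:=\sum_{i=1}^m\big((q_i(x_i)-\eta)_++\Ind\{|w\cdot x_i|<\gamma\}\big).
\]
The function $(\Ind\{y\ne h_w(x)\}-\eta)\,\Ind\{q_i(x)>\eta\}$ takes values in $[-\eta,1-\eta]$. Its mean under $P$ is at most $0$, and its mean under $P_i$ is $\E(q_i(x_i)-\eta)_+$. Hence the latter is at most $v$. Likewise $\Pr[|w\cdot x_i|<\gamma]\le v$. The summands of $B$ are independent and lie in $[0,2]$, so Fact~\ref{fact:mart} gives $B=O(mv+L)$ w.h.p.

\paragraph{Step 2: The Prefixes}
Let $J_t$ be the set of live indices among $\pi(1),\dots,\pi(t)$. Let $r_t:=|J_t|$, and let $H_t$ be the set of hidden indices in $J_t$. Denote by $(a_{t,i},u_{t,i})_{i\in J_t}$ the output of Algorithm~\ref{alg:partial} on the actual examples indexed by $J_t$, and put $e_{t,i}:=(a_{t,i}-y_iu_{t,i})/2$.

Condition on the points, the live marks and $\pi$. This determines whether $(\varphi,\kappa)$ fits. The labels remain independent, with $\Pr[y_i\ne h_w(x_i)]=q_i(x_i)$, and the shown indices form an independent uniformly random set. By Lemma~\ref{lem:finite}, w.h.p.\ either there is no fit, or for every $t$,
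\begin{equation}\label{eq:prefix}
\sum_{i\in H_t}a_{t,i}\approx_\Lambda\frac{r_t}\kappa
\qquad\text{and}\qquad
\sum_{i\in H_t}e_{t,i}\lesssim_\Lambda\frac{\eta r_t}\kappa+2B .
\end{equation}
This is trivially true when $r_t=0$.

\paragraph{Step 3: Two Martingales}
This step does not use the fit. Let $(X_t,Y_t):=(a_{t,\pi(t)},e_{t,\pi(t)})$ if $\pi(t)\in H_t$, and $(X_t,Y_t):=(0,0)$ otherwise. Both variables lie in $[0,1]$.

First fix all examples and marks, and reveal $\pi(m),\pi(m-1),\dots$ in this order. Just before $\pi(t)$ is revealed, the set $\{\pi(1),\dots,\pi(t)\}$ is known, and $\pi(t)$ is uniform in it. Algorithm~\ref{alg:partial} is deterministic and sees only the original indices, so its output on $J_t$ is known as well. By Fact~\ref{fact:mart}, w.h.p.
\begin{equation}\label{eq:backward}
\sum_tX_t\approx_L\sum_t\frac1t\sum_{i\in H_t}a_{t,i}
\qquad\text{and}\qquad
\sum_tY_t\approx_L\sum_t\frac1t\sum_{i\in H_t}e_{t,i}.
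\end{equation}

Now fix only $\pi$, and reveal the examples and their marks in the order $\pi(1),\pi(2),\dots$. The rule $(\bar a_t,\bar u_t)$ and its error function $\bar e_t$ are known before step $t$. If $\pi(t)$ is live and hidden, the input that defines this rule at $x=x_{\pi(t)}$ is exactly the input indexed by $J_t$. In that case $X_t=\bar a_t(x_{\pi(t)})$ and $Y_t=\bar e_t(x_{\pi(t)},y_{\pi(t)})$. Given the new example, that case has probability $s(x_{\pi(t)})/2$. By Fact~\ref{fact:mart}, w.h.p.
\begin{equation}\label{eq:forward}
\sum_tX_t\approx_L\bar X:=\frac12\sum_t\E_{P_{\pi(t)}}[s\,\bar a_t]
\qquad\text{and}\qquad
\sum_tY_t\approx_L\bar Y:=\frac12\sum_t\E_{P_{\pi(t)}}[s\,\bar e_t].
\end{equation}

\paragraph{Step 4: Combining the Estimates}
Suppose that there is a fit and that all the events above hold. Put $\bar A:=\sum_tr_t/(\kappa t)\le m/(2\kappa)$. By \eqref{eq:prefix}, \eqref{eq:backward} and \eqref{eq:forward},
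\[
\bar X\approx_\Lambda\bar A
\qquad\text{and}\qquad
\bar Y\lesssim_\Lambda\eta\bar A+2B .
\]
Since every $P_i$ is within distance $v$ of $P$, we also have
\begin{equation}\label{eq:transfer}
\big|\E_P[s\,a]-4\bar X/m\big|\le v
\qquad\text{and}\qquad
\big|\E_P[s\,e]-4\bar Y/m\big|\le v .
\end{equation}

By \eqref{eq:rules}, $\bar Y\le\eta\bar A+O(B+\sqrt{\eta\bar A\Lambda}+\Lambda)$ and $\bar X\ge\bar A-O(\sqrt{\bar A\Lambda})$. Using $\eta\le\sqrt\eta$ and Step 1, we obtain
\[
\bar Y-\eta\bar X\le O\big(mv+\sqrt{\eta\Lambda m/\kappa}+\Lambda\big).
\]
With \eqref{eq:transfer}, this proves \eqref{eq:block-err}.

Given $\pi$, the count $r_t$ is a sum of independent indicators with total mean at least $t(\E_P[s]-v)$. By Fact~\ref{fact:mart} and \eqref{eq:rules}, w.h.p.\ $r_t\ge\frac23t(\E_P[s]-v)-O(L)$ for all $t$. On this further event,
\[
\bar X\ge\frac23\bar A-O(\Lambda)\ge\frac{2m}{9\kappa}(\E_P[s]-v)-O(\Lambda).
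\]
With \eqref{eq:transfer}, this proves \eqref{eq:block-cov}. \qed

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}

Condition on the candidates, which are independent of the validation examples. Let $\overline\err_j(h)$ be the mean of $\widehat\err_j(h)$. If $C$ is large enough, Fact~\ref{fact:mart} and a union bound show that w.h.p.
\[
\big|\widehat\err_j(h)^{1/2}-\overline\err_j(h)^{1/2}\big|\le\rho_j
\qquad\text{for all $j$ and all candidates $h$.}
\]
Assume that this holds. Let $j^*$ be the largest integer with $2^{j^*+1}\le N$. Then $j^*=O(L)$ and $\rho_{j^*}=O(\sqrt{L/N})$. For $j\le j^*$, the examples that define $\widehat\err_j$ come from the last $N$ rounds, so $|\overline\err_j(h)-\err^{(T)}(h)|\le V_N$.

Let $h_j$ minimize $\err^{(T)}$ among the candidates present at the start of iteration $j$, and put $\eps_j:=\err^{(T)}(h_j)$. A minimizer $h'$ of $\widehat\err_j$ always survives iteration $j$, so $\mathcal C$ never becomes empty. If $h_j$ is deleted in an iteration $j\le j^*$, then $\overline\err_j(h')<\overline\err_j(h_j)$, and so $\eps_{j+1}\le\eps_j+2V_N$. If $h_j$ is not deleted, then $\eps_{j+1}=\eps_j$. Hence $\eps_{j^*}\le\eps_0+2j^*V_N$.

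The output $\hat h$ survives iteration $j^*$, which implies $\overline\err_{j^*}(\hat h)^{1/2}\le\overline\err_{j^*}(h_{j^*})^{1/2}+4\rho_{j^*}$. Therefore
\[
\err^{(T)}(\hat h)\le V_N+\Big(\sqrt{\eps_0+(2j^*+1)V_N}+4\rho_{j^*}\Big)^2\le\eps_0+O\Big(LV_N+\sqrt{\eps_0L/N}+L/N\Big),
\]
which is the claimed bound. \qed

\end{document}
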